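\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A convexity law for correlation transfer in neurons with Gaussian input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The conversion of an input correlation $c$ into a spike count correlation $\rho$ is understood mainly for small $c$ or for special models. We prove a law valid at every $c$ and every firing rate. For two identical, unconnected cells of any kind driven by correlated Gaussian noise, the mean product of the spike counts is a log-convex function of $\theta=(1-c)/(1+c)$. For one-dimensional integrate-and-fire (IF) cells with white noise input and long counting windows, the same is true of $\rho/c$. Hence $cS\le\rho\le cS^{\theta}$, where $S$ is the susceptibility of linear response theory. At the level of exponents there is no further constraint: the laws $\rho=S^{\beta(\theta)+o(1)}$ realized by IF cells as $S\to0$ are exactly those with $\beta$ concave and $\theta\le\beta\le1$. The leaky IF cell attains both extremes. A second convexity law shows that pairwise synchrony forces synchrony of every higher order, and classifies its low-rate exponents.
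\end{abstract}

\maketitle

Neurons that share input fire in a correlated way even when they are not connected. De la Rocha \emph{et al.}~\cite{Rocha} found that this correlation grows with the firing rate. Shea-Brown, Josi\'c, de la Rocha and Doiron~\cite{SB} asked which features of the relationship are universal. To first order in the input correlation they obtained $\rho\approx cS$, and they found that for IF cells $S$ is nearly a function of the rate $\nu$ alone, of order $\nu\log(1/\nu)$ in the Kramers limit. Beyond first order the known results concern particular models. These include weakly perturbed oscillators~\cite{osc}, a numerically summed eigenfunction expansion for leaky IF cells~\cite{DR}, and level crossings of a smooth Gaussian process, where the peak conditional rate scales as $\nu^{(1-c)/(1+c)}$~\cite{Tch}. Higher-order correlations have likewise been studied model by model~\cite{DG}.

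Here we determine what all such models have in common. We prove that correlation transfer obeys one convexity law in the input correlation and another in the number of cells. We then show that each law is complete at the level of exponents: every exponent that it allows does occur. For the IF model of Ref.~\cite{SB}, with general subthreshold dynamics, this classifies the possible power laws at finite $c$. It also shows that the insensitivity to spiking variance found there is special to linear response.

Mathematically, the first law concerns Gaussian noise stability. Its chord between $c=0$ and $c=1$ is the small-set expansion inequality, a known consequence of hypercontractivity~\cite{Nelson}. We have not found the convexity itself in the literature. The idea that first-order response controls the noise stability of monotone functions is due to Benjamini, Kalai and Schramm~\cite{BKS}. The second law extends, for positive orders, a convexity theorem of Chen~\cite{Chen} from convex to semiconvex functions.

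\medskip
\emph{Model} -- Cell $i$ receives the white noise $dW_i/dt$, where
\[
W_i=\sqrt c\,B_0+\sqrt{1-c}\,B_i
\]
and $B_0,B_1,\dots$ are independent Brownian motions. A \emph{cell} is any measurable rule that produces a spike count $N\ge0$, of finite nonzero variance, from its input and from independent private randomness. Synaptic filters, conductances and adaptation are all allowed. A cell is \emph{binary} if $N\in\{0,1\}$, and we then write $p=\E N$. Cells are identical unless stated otherwise, and $\rho$ is the correlation coefficient of their counts.

For a functional $F\ge0$ of the input, set
\[
F_c=\E[F(W_1)\mid B_0],\qquad M_k(c)=\E F_c^{\,k}.
\]
For integer $k$ we have $M_k=\E[F(W_1)\cdots F(W_k)]$. In particular, $M_k=\E[N_1\cdots N_k]$ when $F=\E[N\mid W]$. The Hermite expansion $F=\sum_jF^{(j)}$ gives
\begin{equation}\label{hermite}
M_2(c)=\sum_{j\ge0}c^j\|F^{(j)}\|_2^2=(\E F)^2\,(1+\alpha_F^2\,c+\cdots).
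\end{equation}
Here $\alpha_F=\sup_X\E[FX]/\E F$, where $X$ ranges over linear functionals of the input with unit variance. For a spike count, $\alpha_F$ is the norm of the spike-triggered average, aligned to the counting window. Throughout,
\[
\theta=\frac{1-c}{1+c}.
\]

An \emph{IF cell} is the special case
\begin{equation}\label{IF}
dV=(f(V)+\mu)\,dt+\sigma\,dW,\qquad \sigma>0 .
\end{equation}
On reaching a finite threshold $V_T$ the cell spikes, and $V$ is held at $V_R<V_T$ for a time $\tau_r\ge0$. We assume that $f$ is locally Lipschitz and that $\liminf_{v\to-\infty}(f(v)+\mu)>0$. This covers the leaky, quadratic and exponential models. Each cell starts with a spike at time $0$, and $N_T$ counts the spikes in $(0,T]$. We write $\nu$ for the rate and $CV$ for the coefficient of variation of the interspike intervals.

For IF cells, $\rho(c)$ denotes the limit of the count correlation along any sequence $T\to\infty$ on which it converges for all $c\in(0,1)$. We show below that such sequences exist. Our results hold for every one of them.

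\medskip
\emph{Convexity in the input correlation.} -- By Eq.~\eqref{hermite}, $\log M_2$ is convex in $\log c$ whatever the sign of $F$. Positivity gives a stronger statement, which fails, for example, for linear $F$.

\begin{theorem}\label{t1}
If $F\ge0$ and $0<\E F^2<\infty$, then $\log M_2$ is a convex function of $\theta\in[0,1]$. In particular, $\E[N_1N_2]$ is log-convex in $\theta$ for every cell.
\end{theorem}

\begin{proof}
The map $F\mapsto F_c$ is a contraction on $L^2$, and convexity survives pointwise limits. We may therefore assume that $F$ depends on finitely many standard Gaussian coordinates, with law $\gamma$, and is a positive constant plus a nonnegative smooth function of compact support. By continuity it suffices to treat $0<c<1$.

Put $c=e^{-2t}$, so that $\theta=\tanh t$, and let
\[
u(x)=\int F(\sqrt c\,x+\sqrt{1-c}\,y)\,\gamma(dy),\qquad \phi=\log u .
\]
Then $M_2=\int u^2d\gamma$ and $\partial_tu=\mathcal Lu$, with $\mathcal L=\Delta-x\cdot\nabla$. The function $\phi$ and its spatial derivatives are bounded, which justifies the integrations by parts below. Let $\kappa=c/(1-c)$. Changing variables in the integral shows that $e^{\kappa|x|^2/2}u(x)$ is the Laplace transform of a positive measure, and so is log-convex. This gives the well-known bound~\cite{EL}
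\begin{equation}\label{semi}
\nabla^2\phi\succeq-\kappa\,\mathrm{Id},\qquad\text{where}\quad 1+2\kappa=1/\theta .
\end{equation}

Let $\langle\cdot\rangle$, $\Var$ and $\Cov$ refer to the probability measure $u^2\gamma/M_2$, and put $\mathcal E=-\mathcal Lu/u$. Since $\mathcal L$ is symmetric for $\gamma$, the function $\Lambda=\log M_2$ satisfies $\Lambda_t=-2\langle\mathcal E\rangle$ and $\Lambda_{tt}=4\Var\mathcal E$. As $\Lambda_\theta=\cosh^2t\,\Lambda_t$, we obtain
\begin{equation}\label{second}
\Lambda_{\theta\theta}=4\cosh^4t\,\big(\Var\mathcal E-\theta\langle\mathcal E\rangle\big).
\end{equation}

We bound the variance from below with a test function. The operator $A=\mathcal L+2\nabla\phi\cdot\nabla$ satisfies $\langle\chi A\psi\rangle=-\langle\nabla\chi\cdot\nabla\psi\rangle$. Put $Y=-A\phi$, so that $\langle Y\rangle=0$ and $\mathcal E=Y+|\nabla\phi|^2$. Define
\[
I=\langle|\nabla\phi|^2\rangle=\langle\mathcal E\rangle,\qquad
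J=\langle\nabla\phi\cdot\nabla^2\phi\,\nabla\phi\rangle,\qquad
Q=\langle\|\nabla^2\phi\|_{\rm HS}^2\rangle .
\]
We have $\nabla A\phi=A\nabla\phi-\nabla\phi+2\nabla^2\phi\,\nabla\phi$. Integrating by parts, as in the Bochner formula~\cite{BGL}, gives
\[
\langle Y^2\rangle=\langle\nabla\phi\cdot\nabla Y\rangle=Q+I-2J,\qquad
\langle Y|\nabla\phi|^2\rangle=2J .
\]
The term $J$ cancels in the sum, so $\Cov(\mathcal E,Y)=Q+I$. By Eq.~\eqref{semi}, $J\ge-\kappa I$, and so $\langle Y^2\rangle\le(Q+I)/\theta$. The Cauchy--Schwarz inequality now yields
\[
\Var\mathcal E\ \ge\ \theta\,(Q+I)\ \ge\ \theta\langle\mathcal E\rangle .
\]
Thus the right side of Eq.~\eqref{second} is nonnegative.
\end{proof}

The tangent at $c=0$, whose slope is given by Eq.~\eqref{hermite}, provides a lower bound in terms of single-cell data:
\begin{equation}\label{tangent}
M_2(c)\ \ge\ (\E F)^2\exp\!\big[(1-\theta)\,\alpha_F^2/2\big].
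\end{equation}

\medskip
\emph{Count correlations beyond linear response.} -- In a long window $\E[N_1N_2]$ is dominated by the product of the means, so Theorem~\ref{t1} says little about $\rho$ directly. We apply it instead to the sensitivity of the count to the input. Call a cell \emph{monotone} if $F=\E[N\mid W]$ depends on the input in a window $[0,T]$ and does not decrease when a nonnegative deterministic current is added.

\begin{theorem}\label{t2}
For every monotone cell and every IF cell, $\rho(c)/c$ is nondecreasing in $c$, at most $1$, and log-convex in $\theta$ for $0<c<1$. With $S=\lim_{c\to0}\rho(c)/c$,
\begin{equation}\label{sandwich}
cS\ \le\ \rho(c)\ \le\ c\,S^{(1-c)/(1+c)} .
\end{equation}
For IF cells, $S=\sigma^2(d\nu/d\mu)^2/(\nu\,CV^2)$ is the correlation susceptibility of Ref.~\cite{SB}.
\end{theorem}

\begin{proof}
For a monotone cell, write $F=\E F+\int_0^TZ_t\,dW_t$ with $Z$ predictable. Let $s<t$ and let $\Omega$ be an event determined by time $s$. Add a current $\varepsilon$ on $[s,t]$ and differentiate $\E[1_\Omega F]$ at $\varepsilon=0$. The Cameron--Martin formula gives
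\[
0\le\E[1_\Omega F\,(W_t-W_s)]=\E\Big[1_\Omega\int_s^tZ_r\,dr\Big].
\]
Hence $Z\ge0$ almost everywhere. Since $d\langle W_1,W_2\rangle=c\,dt$,
\begin{equation}\label{cov}
\Cov(N_1,N_2)=c\int_0^T\E[Z_t(W_1)Z_t(W_2)]\,dt .
\end{equation}
The integrand is log-convex in $\theta$ by Theorem~\ref{t1}, and so is the integral by H\"older's inequality. By Eq.~\eqref{hermite}, the integral is nondecreasing in $c$ and at most $\Var F\le\Var N$. Eq.~\eqref{sandwich} follows from these properties.

An IF cell need not be monotone, but its count has a similar representation up to a small error. Let $U'=-2(f+\mu)/\sigma^2$ and define
\begin{equation}\label{gw}
g(v)=\frac2{\sigma^2}\int_{-\infty}^ve^{U(v)-U(y)}dy,\qquad
w(v)=\frac2{\sigma^2}\int_{\max(v,V_R)}^{V_T}e^{U(y)-U(v)}dy .
\end{equation}
Here $w$ is the usual mean occupation density during one passage from $V_R$ to $V_T$. Our assumption on $f$ makes $g$ bounded. The function $m(v)=\int_v^{V_T}g$ solves $\frac12\sigma^2m''+(f+\mu)m'=-1$. By It\^o's formula and $m\ge0$, the passage time $\zeta$ has finite mean, and then
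\[
\zeta=m(V_R)-\sigma\int_0^\zeta g(V)\,dW .
\]
Thus $1/\nu=\tau_r+m(V_R)$ and $\Var\zeta=\sigma^2\int g^2w$. Apply It\^o's formula along the same path to the function $m_{\mu'}$ belonging to a nearby drive $\mu'$. This gives $m_{\mu'}(V_R)-m(V_R)=-(\mu'-\mu)\int g_{\mu'}w$, whence $d\nu/d\mu=\nu^2\int gw$.

Let $R_t$ be $m(V_t)$ plus the remaining refractory time. It is the expected wait for the next spike, and it jumps by $1/\nu$ at each spike. The mean-return-time phase~\cite{SP}, $\Theta_t=N_t-\nu R_t$, is therefore continuous, and
\begin{equation}\label{phase}
d\Theta_t=\nu\,dt+Z_t\,dW_t,\qquad Z_t=\nu\sigma g(V_t)\,1_{\{\text{not refractory}\}}\ \ge0 .
\end{equation}
Let $\xi$ be an interspike interval. The wait at time $T$ is at most the interval containing $T$, so Jensen's inequality and Wald's identity give $\E R_T^2\le K^2+(\E N_T+1)\,\E[\xi^2;\xi>K]$ for every $K$. Hence $\E R_T^2=o(T)$, and Eq.~\eqref{cov} holds up to $o(T)$, including at $c=1$.

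The law of $\xi$ has no atoms. By the limit theorem for regenerative processes~\cite{Asm}, the law of the non-refractory voltage converges weakly to the measure with density $\nu w$. Consequently
\begin{equation}\label{moments}
\E Z_t\to\nu^2\sigma\!\int gw=\sigma\frac{d\nu}{d\mu},\qquad
\E Z_t^2\to\Sigma:=\nu^3\sigma^2\!\int g^2w=\nu\,CV^2 .
\end{equation}
The count correlation is thus $c\,r_T(c)+o(1)$, where
\[
r_T(c)=\int_0^T\E[Z_t(W_1)Z_t(W_2)]\,dt\Big/\int_0^T\E Z_t^2\,dt .
\]
Each $r_T$ is log-convex in $\theta$, and is a power series in $c$ with nonnegative coefficients summing to $1$. Every sequence of windows has a subsequence along which all coefficients converge. Along it, $r_T$ converges on $[0,1)$ to a function that is continuous, nondecreasing, at most $1$, and log-convex in $\theta$. By Eq.~\eqref{moments}, its value at $0$ is
\begin{equation}\label{S}
S=\frac{\sigma^2(d\nu/d\mu)^2}{\nu\,CV^2}=\nu\,\frac{(\int gw)^2}{\int g^2w}.
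\end{equation}
\end{proof}

The convexity contains more than Eq.~\eqref{sandwich}. If $S>0$ and $0<c<c'<1$, then
\[
\frac{\rho(c)}{cS}\ \le\ \left(\frac{\rho(c')}{c'S}\right)^{\frac{c(1+c')}{c'(1+c)}} .
\]
One measurement of the error of linear response therefore bounds that error from above at all weaker input correlations, and from below at all stronger ones.

We will need two further estimates. The second is an analogue, at arbitrary noise strength, of the phase-difference calculation in Ref.~\cite{osc}. Superscripts label the two cells.

\begin{lemma}
For an IF cell and $0<c<1$:

(i) Let $0\le F_t\le Z_t$ be functionals of the input, and let $x_0\ge0$. Suppose that $F_t=0$ unless $X_t\ge x_0$, where $X_t$ is a linear functional with unit variance. Then
\[
\rho/c\ \ge\ \Sigma^{-1}\big(\liminf_{t\to\infty}\E F_t\big)^2\,e^{(1-\theta)x_0^2/2}.
\]

(ii) For every $\delta>0$,
\[
\limsup_{T\to\infty}\frac1{\Sigma T}\int_0^T\E\big[Z^1_tZ^2_t;\ \nu|R^1_t-R^2_t|\le\delta\big]\,dt\ \le\ \frac{3\delta}{1-c}.
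\]
\end{lemma}

\begin{proof}
Part (i) follows from Eq.~\eqref{tangent}, since $\alpha_{F_t}\ge x_0$ whenever $\E F_t>0$.

For (ii), Eq.~\eqref{phase} shows that $D=\Theta^1-\Theta^2$ is a martingale. Its quadratic variation has rate
\[
q_t=(Z^1_t)^2+(Z^2_t)^2-2cZ^1_tZ^2_t\ \ge\ 2(1-c)Z^1_tZ^2_t .
\]
Choose a continuous $1$-periodic $\chi\ge0$ that equals $1$ within distance $\delta$ of the integers and has mean $\bar\chi\le3\delta$. Then $\chi-\bar\chi$ is the second derivative of a periodic function, so It\^o's formula gives $\E\int_0^T(\chi(D_t)-\bar\chi)\,q_t\,dt=O(1)$. On the event in (ii) we have $\chi(D_t)=1$. Since $\E q_t\le2\E Z_t^2$, the bound follows.
\end{proof}

\medskip
\emph{Classification of correlation--rate laws.} -- Let $\cB$ be the set of concave functions $\beta$ on $(0,1)$ with $\theta\le\beta(\theta)\le1$. These functions are nondecreasing, and $\cB$ is sequentially compact under pointwise convergence. For a binary cell, let $p_{2|1}=M_2/p=p+(1-p)\rho$ be the probability that cell 2 fires given that cell 1 does.

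\begin{theorem}\label{t3}
For a function $\beta$ on $(0,1)$, the following are equivalent:

(a) $\beta\in\cB$.

(b) Some sequence of IF cells has $S\to0$ and $\rho=S^{\beta(\theta)+o(1)}$ for every $c\in(0,1)$.

(c) Some sequence of binary cells has $p\to0$ and $p_{2|1}=p^{\beta(\theta)+o(1)}$ for every $c\in(0,1)$.

Moreover, every sequence of IF cells with $S\to0$, or of binary cells with $p\to0$, has a subsequence that obeys such a law.
\end{theorem}

We use $S$ in (b) because a general $f$ has no preferred time constant. Multiplying $f$, $\mu$, $\sigma^2$ and $1/\tau_r$ by a common factor rescales $\nu$ and leaves $S$ and $\rho$ unchanged. Whenever $S=\nu^{1+o(1)}$, as in the Kramers limit, the law reads $\rho=\nu^{\beta(\theta)+o(1)}$.

\begin{proof}
By Theorems~\ref{t1} and~\ref{t2}, the functions $\log p_{2|1}/\log p$ and $\log(\rho/c)/\log S$ are concave in $\theta$, take values in $[0,1]$, and equal $1$ at $\theta=1$. They therefore lie in $\cB$. This proves the last assertion, and shows that (b) and (c) each imply (a).

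For the converses, it suffices to realize finite minima
\begin{equation}\label{lines}
\beta(\theta)=\min_j(a_j+b_j\theta),\qquad 0\le a_j\le1,\quad b_j>0,\quad \min_j(a_j+b_j)=1 .
\end{equation}
Indeed, any element of $\cB$ is a limit of these: take finitely many of its tangent lines and the constant $1$, increase the slopes slightly, and normalize at $\theta=1$. A diagonal argument on a countable dense set of $\theta$, together with monotonicity in $\theta$, then gives the general case. Fix the lines in Eq.~\eqref{lines}, let $L\to\infty$, and write $\doteq$ for equality up to a factor $e^{o(L)}$. We drop the index $j$ when discussing one line.

\smallskip
\emph{Binary cells.} A \emph{detector} integrates the input over its own time interval, disjoint from those of the other detectors. Its threshold is exceeded with probability $e^{-bL}$, and in that case it triggers with independent probability $\eta$. The cell fires if any detector triggers. By the standard Gaussian tail estimate, the threshold of a given detector is exceeded in all of $k$ cells with probability
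\begin{equation}\label{tail}
\doteq\exp\!\Big[-\frac{k\,bL}{1+(k-1)c}\Big].
\end{equation}
For each line use $n$ detectors, with
\[
(n,\eta)=\big(\lceil e^{(b-a-1)L}\rceil,\,1\big)\ \text{ if } b\ge a+1,\qquad
(n,\eta)=\big(1,\,e^{(b-a-1)L/2}\big)\ \text{ otherwise.}
\]
The expected number that trigger is of order $e^{-(1+a)L}$ in the first case and $e^{-(1+a+b)L/2}$ in the second. This is $O(e^{-L})$, and it is of order $e^{-L}$ when $a+b=1$. Hence $p\doteq e^{-L}$.

By Eq.~\eqref{tail} and independence, some detector of this line triggers in both cells with probability $\doteq n\eta^2e^{-b(1+\theta)L}\doteq e^{-(1+a+b\theta)L}$. Pairs of distinct detectors contribute $O(e^{-2L})$ in total. Thus $M_2\doteq e^{-(1+\beta(\theta))L}$, which proves (c).

\smallskip
\emph{IF cells: construction.} Take $\sigma=1$, $\mu=0$ and $\tau_r=1$. Fix a smooth $\Phi$ with $\Phi(x+1)=\Phi(x)-1$, $\Phi(0)=0$ and $\Phi(\frac12)=1$, such that $\Phi'>0$ on $(0,\frac12)$ and $\Phi'<0$ on $(\frac12,1)$. To each line assign a voltage interval, or \emph{block}, of length $nd$, where now
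\[
n=\lceil e^{2(1-a)L}\rceil,\qquad d^2=e^{(a-b-2)L}.
\]
On the block choose $f$ so that $U=bL\,\Phi(x)+\text{const}$, where $x\in[0,n]$ is the distance from the left end in units of $d$. Separate the blocks by unit gaps, and let $V_R$ and $V_T$ be the outermost ends. Off the blocks, let $f$ be $H$ times the distance to the nearest block. This $f$ satisfies our assumptions.

Let $H\uparrow\infty$ at fixed $L$. The functions $g$ and $w$ decrease to limits that vanish off the blocks. On each block the limits are given by Eq.~\eqref{gw} with the integrals restricted to that block. The largest rise of $\Phi$ from left to right is $1$, and successive periods contribute a geometric series. The limits therefore satisfy $g\le Cd\,e^{bL}$ and $gw\le Cd^2e^{bL}$. On each rising flank, with $x$ reduced modulo $1$, Laplace's method gives
\begin{equation}\label{flank}
g\doteq d\,e^{bL\Phi(x)},\qquad w\doteq d\,e^{bL(1-\Phi(x))},
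\end{equation}
locally uniformly in $x\in(0,\frac12)$. Integrating over the block, we find
\begin{equation}\label{block}
\int g\doteq nd^2e^{bL}\doteq e^{-aL},\qquad
\int gw\doteq d\,e^{-aL},\qquad
\int g^2w\doteq nd^4e^{2bL}\doteq e^{-2L}.
\end{equation}
By dominated convergence we can fix a finite $H=H(L)$ for which Eq.~\eqref{block} still holds, and for which the region off the blocks contributes at most $e^{-L^2}$ to each of $m(V_R)$, $\int gw$ and $\int g^2w$. Eq.~\eqref{flank} remains valid as a lower bound. Then $\nu\doteq1$ and $\Sigma\doteq e^{-2L}$. Since
\begin{equation}\label{zero}
(d\,e^{-aL})^2/\Sigma\doteq e^{-(a+b)L},
\end{equation}
Eq.~\eqref{S} gives $S\doteq e^{-L}$.

\smallskip
\emph{IF cells: upper bound.} Let $\tilde Z_t$ be $Z_t$ times the indicator that $V_t$ lies in a given block, and put
\[
\tilde r(c)=\limsup_{T\to\infty}\frac1{\Sigma T}\int_0^T\E[\tilde Z^1_t\tilde Z^2_t]\,dt .
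\]
This function is log-convex in $\theta$, and $\tilde r(0)\doteq e^{-(a+b)L}$ by Eq.~\eqref{zero}. If both cells are non-refractory and in the block, then $|R^1-R^2|$ is at most the integral of $g$ over the block. Part (ii) of the Lemma thus gives $\tilde r(c')\le e^{-aL+o(L)}$ for each fixed $c'<1$. Interpolating between $0$ and $c'$, and then letting $c'\to1$, we obtain $\tilde r(c)\le e^{-(a+b\theta)L+o(L)}$.

Now $\sqrt{\tilde r}$ is an upper limit of $L^2$ norms of $(\tilde Z_t)_c$, so it is subadditive in $\tilde Z$. The part of $Z$ off the blocks is negligible. Summing over blocks gives $\rho\le e^{-\beta(\theta)L+o(L)}$.

\smallskip
\emph{IF cells: lower bound.} Inside a block, with time measured in units of $d^2/(bL)$, Eq.~\eqref{IF} becomes
\[
dx=-\tfrac12\Phi'(x)\,dt+(bL)^{-1/2}\,d\tilde W .
\]
Fix a small $\varepsilon>0$ and points $0<x_1<x_2<\frac12$ with $\Phi(x_1)=\varepsilon$ and $\Phi(x_2)=1-\varepsilon$. The uphill path $\dot x=\frac12\Phi'(x)$ runs from $x_1$ to $x_2$ in a finite time. It is produced by the smooth forcing $\dot h=\Phi'(x)$, for which $\frac12\int\dot h^2=1-2\varepsilon$.

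Consider a time interval of this duration ending at $t$. Let $\Omega_t$ be the event that the cell begins the interval in the block, within $\varepsilon'$ of $x_1$ modulo $1$, and that the increment of $(bL)^{-1/2}\tilde W$ then stays within $\varepsilon'$ of $h$. Take $\varepsilon'$ small, depending only on $\varepsilon$. For large $t$ we have the following estimates.
\begin{itemize}
\item By Eq.~\eqref{flank}, the starting condition has probability at least $e^{-aL-2\varepsilon bL-o(L)}$.
\item By Schilder's theorem, the independent condition on the noise has probability at least $e^{-(1-2\varepsilon)bL-o(L)}$.
\item On $\Omega_t$ the path ends near $x_2$ by Gronwall's inequality, so $Z_t\ge d\,e^{(1-2\varepsilon)bL-o(L)}$.
\item On $\Omega_t$, integration by parts gives $X_t:=\int\dot h\,d\tilde W/\|\dot h\|_2\ge\sqrt{2(1-3\varepsilon)bL}$.
\end{itemize}
Apply part (i) of the Lemma to $F_t=Z_t1_{\Omega_t}$, and use Eq.~\eqref{zero}. The result is
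\[
\rho\ \ge\ \exp\big[-(a+b)L+(1-\theta)bL-7\varepsilon bL-o(L)\big].
\]
Letting $\varepsilon\to0$ and choosing the best block gives $\rho\ge e^{-\beta(\theta)L-o(L)}$. This proves (b).
\end{proof}

\medskip
\emph{Role of the spiking variance.} -- The cells just constructed have many wells. The two extreme laws, however, already occur in the leaky model studied in Ref.~\cite{SB}.

\begin{theorem}\label{t4}
Let $f(V)=-V$, $V_R=0$, $V_T=1$ and $\tau_r=0$. Fix $c\in(0,1)$ and $\mu\in(0,1]$, and let $\sigma\to0$. Then $\nu\to0$ and $S=\nu^{1+o(1)}$, while
\[
\rho=\nu^{\theta+o(1)}\quad\text{if }\mu<1,\qquad\qquad
\rho=\nu^{1+o(1)}\quad\text{if }\mu=1 .
\]
\end{theorem}

\begin{proof}
In the variable $x=(V-\mu)/\sigma$ the noise has unit strength and $U=x^2$. The reset is $x_R=-\mu/\sigma$, the threshold is $x_T=(1-\mu)/\sigma$, and $g(x)=2\int_0^\infty e^{2xs-s^2}ds$ is increasing.

Let $\mu<1$ and $L=x_T^2$. Laplace's method in Eq.~\eqref{gw} gives
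\[
\frac1\nu\doteq\int gw\doteq\int_{x_T-1}^{x_T}gw\doteq e^{L},\qquad \int g^2w\doteq e^{2L}.
\]
Hence $S\doteq\Sigma\doteq\nu$, and Eq.~\eqref{sandwich} gives the upper bound on $\rho$. Since $x_R<0$ and resets lower the voltage, $x_t\le\int_0^te^{s-t}dW_s$. This linear functional has variance at most $\frac12$. Part (i) of the Lemma, with $F_t=Z_t1_{\{x_t\ge x_T-1\}}$ and $x_0=\sqrt2\,(x_T-1)$, gives the matching lower bound.

Now let $\mu=1$, so that $x_T=0$. For $x\le0$ we have $g(x)=(1+|x|)^{-1}+O((1+|x|)^{-2})$. Thus $m(x)=\log(1+|x|)+O(1)$, which gives $1/\nu=\log(1/\sigma)+O(1)$ and $Z_t\le C\nu e^{-R_t}$. For $j=1,2$, the integral $\int g^jw$ increases as $\sigma\to0$. By Fubini's theorem and the monotonicity of $g$, it is at most $\int_{-\infty}^0g^{j+1}<\infty$. So $S$ is of order $\nu$ and $\Sigma$ is of order $\nu^3$.

Put $\ell=2\log(1/\nu)$. If $\max(R^1_t,R^2_t)>\ell$, then $Z^1_tZ^2_t\le C^2\nu^4$. Otherwise $\nu|R^1_t-R^2_t|\le\nu\ell$. Part (ii) of the Lemma therefore gives
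\[
S\ \le\ \frac\rho c\ \le\ \frac{6\nu\log(1/\nu)}{1-c}+O(\nu).\qedhere
\]
\end{proof}

The first regime is the Kramers limit, where $CV\to1$, and its exponent agrees with the one for level crossings~\cite{Tch}. In the second, which needs very weak noise, $CV$ is of order $\nu$. At equal low rates the two regimes have the same susceptibility up to a factor $\nu^{o(1)}$. Yet at any fixed $c\in(0,1)$, the irregular pair is more correlated by the diverging factor $\nu^{-2c/(1+c)+o(1)}$.

\medskip
\emph{Synchrony of higher order.} -- We now fix $c$ and vary the number of cells. For a binary cell, let $G_k=M_k/p^k$ be the probability that $k$ given cells all fire, relative to chance. Set
\[
z_k=\frac1{1+(k-1)c},\qquad \Psi_k=\frac{\log G_k}{k\,(1-z_k)} .
\]

\begin{theorem}\label{t5}
Fix $c\in(0,1)$.

(a) For bounded $F\ge0$ with $\E F>0$, the quantity $k^{-1}\log M_k$ is a convex function of $z_k$ for real $k\ge1$.

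(b) Every binary cell satisfies $\frac12\alpha_F^2\le\Psi_2\le\Psi_3\le\dots\le\log(1/p)$. In particular,
\begin{equation}\label{higher}
G_k\ \ge\ G_2^{\,\binom k2\frac{1+c}{1+(k-1)c}},\qquad k\ge2 .
\end{equation}

(c) Along sequences of binary cells with $p\to0$, the possible limits of $\big(\log M_k/(k\log p)\big)_{k=2,3,\dots}$ are exactly the sequences $\big(\beta(z_k)\big)_{k=2,3,\dots}$ with $\beta\in\cB$.
\end{theorem}

\begin{proof}
(a) Reduce to smooth $F$ as in Theorem~\ref{t1}, using uniformly bounded approximations, and keep the notation $\phi$ and $\kappa$. Let $B$ be a standard Brownian motion in the domain of $\phi$, so that $M_k=\E e^{k\phi(B(1))}$. As in Ref.~\cite{Chen}, we use the Bou\'e--Dupuis formula~\cite{BD}. For bounded measurable $\phi$ it states that
\[
\frac1k\log\E e^{k\phi(B(1))}=\sup_v\E\Big[\phi\Big(B(1)+\int_0^1v\,dt\Big)-\frac1{2k}\int_0^1|v|^2dt\Big],
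\]
where $v$ ranges over progressively measurable, square-integrable drifts.

Define the bounded function $\psi(y)=\inf_x[\phi(x)+\frac\kappa2|x-y|^2]$. By Eq.~\eqref{semi}, the bracket is convex in $x$. Hence $\phi(x)=\max_y[\psi(y)-\frac\kappa2|x-y|^2]$, with the maximum attained at $y=x+\nabla\phi(x)/\kappa$. It follows that
\[
\frac1k\log M_k=\sup_Y\Big\{\E\psi(Y)-\frac12\inf_v\E\Big[\kappa\Big|B(1)+\int_0^1v\,dt-Y\Big|^2+\frac1k\int_0^1|v|^2dt\Big]\Big\},
\]
where $Y$ ranges over square-integrable functionals of $B$ on $[0,1]$.

The inner problem can be solved exactly (a related steering argument appears in Ref.~\cite{EMZ}). Write $Y-B(1)=y_0+\int_0^1\Gamma\,dB$, and put
\[
D_t=\int_0^tv\,ds-y_0-\int_0^t\Gamma\,dB,\qquad \lambda_t=\frac{\kappa}{1+k\kappa(1-t)} .
\]
Since $\lambda'=k\lambda^2$ and $\lambda_1=\kappa$, It\^o's formula for $\lambda_t|D_t|^2$ gives
\[
\E\Big[\kappa|D_1|^2+\frac1k\int_0^1|v|^2dt\Big]
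=\lambda_0|y_0|^2+\int_0^1\lambda_t\,\E\|\Gamma_t\|_{\rm HS}^2\,dt+\frac1k\,\E\int_0^1|v+k\lambda D|^2dt .
\]
The linear feedback $v=-k\lambda D$ is admissible and makes the last term vanish. Therefore
\[
\frac1k\log M_k=\sup_Y\Big\{\E\psi(Y)-\frac{\lambda_0}2|y_0|^2-\frac12\int_0^1\lambda_t\,\E\|\Gamma_t\|_{\rm HS}^2\,dt\Big\}.
\]
Only $\lambda$ depends on $k$, and
\[
\lambda_t=\frac{c\,z_k}{1-t+t(1-c)z_k}
\]
is concave in $z_k$. We have thus written $k^{-1}\log M_k$ as a supremum of convex functions of $z_k$.

(b) The convex function $k^{-1}\log G_k$ vanishes at $z=1$, so $\Psi_k$ is nondecreasing in $k$. Since $G_k\le p^{-k}$ and $z_k\to0$, the limit of $\Psi_k$ is at most $\log(1/p)$. The lower bound on $\Psi_2$ is Eq.~\eqref{tangent}.

(c) As a function of $z_k$, the ratio $\log M_k/(k\log p)$ is concave by (a), takes values in $[0,1]$, and equals $1$ at $z=1$. It lies in $\cB$, and compactness gives necessity. Conversely, let $\beta$ be as in Eq.~\eqref{lines}, and use one detector per line, with $\eta=e^{-aL}$. Given the input, the firing probability $F$ lies between the maximum and the sum of the triggering probabilities. Eq.~\eqref{tail} and Minkowski's inequality then give $M_k^{1/k}\doteq e^{-\beta(z_k)L}$ and $p\doteq e^{-L}$. A diagonal argument covers all of $\cB$.
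\end{proof}

For an arbitrary common input, H\"older's inequality gives only $G_k\ge G_2^{k-1}$. Gaussian input forces the larger exponent in Eq.~\eqref{higher}. That exponent cannot be increased, because a single high threshold, the dichotomized Gaussian model~\cite{DG}, attains it as $p\to0$. Part (b) also gives a criterion for when that model is accurate. If the pairwise synchrony of a sparsely firing cell has the threshold exponent, that is $\Psi_2\sim\log(1/p)$, then so does its synchrony of every order.

\medskip
\emph{Heterogeneous populations.} -- Consider finitely many types of IF cell. Let $\rho_{ij}$ be the correlation of two distinct cells of types $i$ and $j$, taken along a common sequence of windows. Their covariance equals the covariance of their conditional mean counts given $B_0$. The Cauchy--Schwarz inequality and Theorem~\ref{t2} therefore give
\[
\rho_{ij}\ \le\ \sqrt{\rho_{ii}\rho_{jj}}\ \le\ c\,\big(\sqrt{S_iS_j}\big)^{\theta}.
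\]
The geometric mean of susceptibilities in Ref.~\cite{SB} thus controls the correlation from above at every $c$. If the types have frequencies $\pi_i$, the proof of Theorem~\ref{t2} applies to $\sum_i\pi_iZ^{(i)}/\sqrt{\Sigma_i}$. This process is nonnegative and has limiting mean square at most $1$. Hence the population average $\sum_{ij}\pi_i\pi_j\rho_{ij}$ obeys the convexity law and Eq.~\eqref{sandwich}, with susceptibility $(\sum_i\pi_i\sqrt{S_i})^2$.

To see the effect on coding, let many identical IF cells encode the drive $\mu$ in their summed count. Its linear Fisher information is the squared derivative of its mean divided by its variance. As first the window and then the population grow, this tends to $S/(\sigma^2\rho)$ per unit time. The summed input carries $1/(\sigma^2c)$. The fraction retained therefore satisfies
\[
S^{2c/(1+c)}\ \le\ \frac{cS}{\rho}\ \le\ 1 .
\]
Linear response predicts that nothing is lost. By Theorem~\ref{t4}, leaky cells in the Kramers limit in fact retain only the vanishing fraction $\nu^{2c/(1+c)+o(1)}$.

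\medskip
Our classification concerns exponents and leaves prefactors undetermined. It also treats the dependence on $c$ and on $k$ separately, and we have not determined their joint constraints. The Gaussian assumption cannot be dropped. A cell that relays one rare input event, shared with probability $c$, has $\rho=c$ however small $p$ is, which violates the bound $p_{2|1}\le p^{\theta}$. Theorems~\ref{t1} and~\ref{t5} assume nothing about spike generation, so a measured violation of either cannot be attributed to the cells' intrinsic dynamics. For cells drawn from one population, it would point to coupling, or to input that is not a Gaussian mixture of the stated form.

\end{document}
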